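# Localization at Every Scale for Efficiently Learning Smooth Separators with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms that tolerate adversarial label noise at a rate close to the target error $\epsilon$ are known for structured distributions, such as log-concave ones, and for linear separators and closely related classes. We show that local smoothness can replace both restrictions.

We consider an arbitrary distribution in which some of the features, possibly only one, are perturbed by Gaussian noise. The hypotheses form any convex class of score functions that are smooth in those features. At each point, the target score must have either a margin or a slope bounded away from zero. For fixed smoothness parameters, a reweighted Perceptron then learns in polynomial time while tolerating a noise rate of
$$\eta=\epsilon\cdot 2^{-O(\sqrt{\log(1/\epsilon)})}=\epsilon^{1+o(1)},$$
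independently of the dimension. This covers kernel classifiers and wide one-hidden-layer networks with fixed hidden units. Earlier methods give $\tilde\Omega(\epsilon^2)$ in this generality.

For linear separators with one Gaussian feature and $d$ arbitrary ones, we give an active learner that uses $\mathrm{poly}(d,\log(1/\epsilon))$ labels and tolerates $\eta=\epsilon/d^{o(1)}$. We also show that no other way of weighting examples by their margins removes the factor $2^{\Theta(\sqrt{\log(1/\epsilon)})}$.

## 1 Introduction

**Overview.** Awasthi, Balcan and Long [ABL17] proved that homogeneous linear separators can be learned efficiently under isotropic log-concave distributions at noise rate $\Omega(\epsilon)$. Their method, localization, repeatedly minimizes a hinge loss in a shrinking band around the current boundary. They closed by asking whether localization works for other concept spaces. They also asked for natural classes of distributions that include cases with little mass near the target boundary.

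Their analysis uses log-concavity and linearity to show that two nearby hypotheses have nearly equal scores throughout the band. This limits the harm done by any one noisy example. For a general distribution, or a rich class of scores, the property fails. Two scores can agree closely on most examples and differ greatly on a rare subpopulation, and the adversary can spend its whole budget there.

We show that this property is not needed. We localize at all scales at once, with a weight that is a fractional power of the margin. Every influential noisy example can then be charged to clean mistakes in its own neighborhood. Since the argument is local, it needs no isotropy, log-concavity or comparison of moments, and it applies to curved boundaries. This addresses both questions of [ABL17] for label noise, at the cost of a subpolynomial factor.

**Learning and Noise Models.** An instance is $x=(u,z)\in\mathbb R^k\times\mathbb R^d$. All derivatives are taken in $u$ alone, and for $p\in\mathbb R^k$ we write $x+p=(u+p,z)$. For $\sigma\in(0,1]$, a distribution $D$ is *$\sigma$-smoothed* if it is the law of $x_0+\xi$, where $x_0$ is arbitrary and $\xi\sim N(0,\sigma^2I_k)$ is independent of $x_0$. The learner sees only the sum.

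Hypotheses are the signs of scores
$$f_w(x)=f_0(x)+w\cdot\phi(x),\qquad w\in W.$$
Here $f_0$ is a fixed function, $\phi$ maps into a Hilbert space, and $W$ is closed and convex. We assume $\mathrm{diam}(W)\le R$ and $\mathbf E\|\phi(x)\|^2\le R^2$ for some $R\geq1$. We also assume that scores, their gradients, and projections onto $W$ can be computed efficiently.

A function $f$ is *smooth* if it is twice continuously differentiable in $u$, and everywhere
$$\|\nabla f\|\le 1\quad\text{and}\quad\|\nabla^2f\|_F\le1 .$$
Its dependence on $z$ need only be measurable. The class is smooth if every $f_w$ is.

The target is $t=f_{w^*}$ with $w^*\in W$, and $\mathrm{err}(w)=\Pr_D[\mathrm{sign} f_w(x)\ne\mathrm{sign}\,t(x)]$. Under *adversarial label noise* of rate $\eta$, examples are drawn from a joint distribution with marginal $D$ in which $\Pr[y\ne\mathrm{sign}\,t(x)]\le\eta$. For $\gamma\in(0,1]$, the target is *$\gamma$-regular* if

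- **(a)** $\max\{|t(x)|,\|\nabla t(x)\|\}\ge\gamma$ outside a set of probability at most $\eta$, and
- **(b)** $\mathbf E\,e^{|t(x)|}\le10$.

Condition (a) allows the classes to be separated by a margin in some regions and to meet along a nondegenerate boundary in others. Condition (b) fixes the scale, and it concerns the target alone. In the *active* model, a label is revealed only when the learner requests it.

**Previous Work.** With no assumption on the distribution, linear separators can be learned at noise rate $\tilde\Omega(\epsilon/d)$ [KL93], and rate $\Omega(\epsilon)$ is hard under complexity assumptions [Dan16, Tie23]. With margin $\gamma$, the known tolerance is about $\gamma\epsilon$ [LS11].

Building on margin-based active learning [BBZ07], rate $\Omega(\epsilon)$ was reached for isotropic log-concave distributions [ABL17]. This was extended to $s$-concave distributions [BZ17], to distributions with well-behaved two-dimensional marginals [DKTZ20], and to general halfspaces under the Gaussian [DKS18]. Constant noise rates are possible for log-concave mixtures that also have a large margin [Tal20, She25]. For constant-degree polynomial threshold functions under the Gaussian, error $O(\eta^{1-c})$ is achievable for every fixed $c>0$ [DKKLZ24].

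Smoothed distributions with light tails were studied in [KKM13, CKKMS24]. Those algorithms reach error $\mathrm{opt}+\epsilon$ for concepts that depend on few directions, but the exponent of their running time grows with $1/\epsilon$. A single random feature is known as a special regressor in econometrics [Lew00] and as a dither in one-bit sensing. The robust guarantees of [DM21] for the latter assume that the moments of all linear forms are comparable.

The best dimension-free bound we know that applies to our model in polynomial time comes from minimizing a convex surrogate under a soft margin condition [FCG21]. It gives error $\tilde O(\sqrt\eta)$.

### 1.1 Our Results

Throughout, $\epsilon,\delta\in(0,1/2]$, and $C$ denotes a sufficiently large absolute constant.

**Theorem 1.1.** *Let $D$ be $\sigma$-smoothed, let the class be smooth, and let the target be $\gamma$-regular. There is an algorithm with the following guarantee. If*
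$$\eta\le\gamma^4\sigma^3\,\epsilon\cdot2^{-C\sqrt{\log(2/(\epsilon\gamma\sigma))}},\tag{1}$$
*then with probability at least $1-\delta$ it returns $w\in W$ with $\mathrm{err}(w)\le\epsilon$. It uses $\mathrm{poly}(R,1/\epsilon,1/\gamma,1/\sigma,\log(1/\delta))$ examples, evaluations and projections.*

The bound (1) does not involve $k$, $d$ or $R$. For fixed $\gamma$ and $\sigma$ it is $\epsilon^{1+o(1)}$. The exponent is optimal, since noise of rate $O(\epsilon)$ can make two targets at distance $3\epsilon$ indistinguishable. Here are some cases covered by the theorem, each for $\gamma$-regular targets.

- *One perturbed feature.* Take $k=1$ and $f_w=\gamma\,(w\cdot\phi(z)-u)$. Both $\phi$ and the distribution of $z$ are arbitrary, and (a) holds automatically. This includes linear separators and boundary fragments [CN08].
- *Networks.* Take $f_w(x)=\sum_iw_i\tanh(v_i\cdot x+\theta_i)$ with polynomially many fixed hidden units, $\|v_i\|\le1$ and $\|w\|_1\le1$. This class is smooth for every $k$. The result appears to be new even for standard Gaussian inputs.
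- *Kernel classifiers.* For the kernel $e^{-\|x-x'\|^2/2}$, the ball of radius $1/\sqrt{3k}$ is a smooth class. Our algorithm can be run in kernel form.

When $k=0$, the model is ordinary large-margin learning, where the known algorithms also lose a power of $\gamma$.

For linear separators, we can make the loss independent of $\epsilon$ and save exponentially in labels.

**Theorem 1.2.** *Let $u\sim N(0,1)$ be independent of $z$, and let $z$ have any distribution on the ball of radius $R$ in $\mathbb R^d$. Let the target be $\mathrm{sign}(w^*\cdot z-u)$, where $\|w^*\|\le R$ and $|w^*\cdot z|\le1$ almost surely. If*
$$\eta\le\epsilon\cdot2^{-C\sqrt{\log(2d)}},$$
*then an active learner finds a linear separator of error at most $\epsilon$ with probability at least $1-\delta$. It runs in time $\mathrm{poly}(d,R,1/\epsilon,\log(1/\delta))$ and requests $\mathrm{poly}(d,\log(1/\epsilon),\log(1/\delta))$ labels.*

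The last result shows that the subpolynomial factor in (1) is inherent in weighting examples by their margins.

**Theorem 1.3.** *For arbitrarily small $\eta$, there is an instance of the model of Theorem 1.2, with $d=R=1$ and noise rate at most $\eta$, in which the score $s(x)=-u$ given by $w=0$ has two properties.*

1. *Its error is at least $\eta\cdot2^{\sqrt{\log_2(1/\eta)}}/18$.*
2. *For every bounded weight function $\omega\ge0$, the expected update $\mathbf E[\omega(y,s(x))\,yz]$ is zero. Moreover, $w=0$ minimizes $\mathbf E[\omega(y,s(x))\,\ell(y(wz-u))]$ for every convex loss $\ell\geq 0$.*

This covers hinge loss minimization in a band of any width. It limits a method, and it is not a computational lower bound.

**Table 1.** Noise rates tolerated in polynomial time, for fixed $\gamma$ and $\sigma$.

| Setting | Prior work | This work |
|---|---|---|
| Smooth classes, smoothed distributions | $\tilde\Omega(\epsilon^2)$ [FCG21] | $\epsilon\,2^{-O(\sqrt{\log(1/\epsilon)})}$ |
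| Linear separators, one Gaussian feature | $\tilde\Omega(\epsilon^2)$ [FCG21], $\tilde\Omega(\epsilon/d)$ [KL93] | $\epsilon\,2^{-O(\sqrt{\log\min\{d,1/\epsilon\}})}$ |
| The same, with $\mathrm{poly}(d,\log(1/\epsilon))$ labels | none known to us | $\epsilon\,2^{-O(\sqrt{\log d})}$ |

### 1.2 Techniques

**A fractional power of the margin.** Suppose the target and the current score are $t=f^*(z)-u$ and $s=f(z)-u$, and let $\Delta=f^*-f$. For fixed $z$, the mistakes fill an interval of $u$ of length $|\Delta(z)|$. We weight an update by $|s|^{\alpha-1}$, for a small $\alpha>0$. An example then affects our progress toward the target by at most its *influence* $|\Delta||s|^{\alpha-1}$. The clean mistakes at $z$ contribute about $|\Delta|^{1+\alpha}/\alpha$ in total.

Examples with influence above $A$ lie within $|\Delta|/A$ of the boundary. Together they carry an $O(A^{-\alpha})$ fraction of the clean contribution *at the same $z$*. So for $A=2^{O(1/\alpha)}$ the adversary may corrupt all of them. The remaining noise costs at most $A\eta$. We therefore make progress as long as $\epsilon^{1+\alpha}\gg2^{O(1/\alpha)}\eta$, and the best choice is $\alpha\approx1/\sqrt{\log(1/\epsilon)}$.

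Localized Perceptrons with a single band appear in [YZ17, She21]. The weight $1/|s|$, which is the case $\alpha=0$, has been used for Massart noise [CKMY20, CKST24].

**Moving examples along the gradient.** For curved boundaries, we replace the lines of fixed $z$ by steps $x\mapsto x+\lambda\nabla s(x)$. These steps nearly preserve a smoothed distribution, with no dependence on the dimension. The proof uses the Gaussian change of variables formula associated with Ramer [Ram74]. We also measure the margin relative to the slope. Comparing a function with its gradient in this way is familiar from Kane's strong anticoncentration for polynomials [Kan14].

**Repairing flat regions.** A hypothesis may be nearly zero and nearly flat on a region where the target is not. A second term in the weight makes an update there even when the prediction is correct. Condition (a) guarantees that these updates help.

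### 1.3 Recent developments

Diakonikolas, Kane and Ma [DKM26] obtain error $\tilde O(\mathrm{opt})+\epsilon$ for general halfspaces under log-concave distributions. They also handle functions of a constant number of linear forms, in time quasi-polynomial in $1/\epsilon$. Zheng [Zhe26] obtains a constant factor in polynomial time for general halfspaces under these distributions. Nearly linear error is now also known for halfspaces on the uniform hypercube [Cube26]. These results have smaller losses than ours on the distributions they treat. They do not cover arbitrary features or general smooth classes.

## 2 Preliminaries

We set $\mathrm{sign}(0)=1$ and write $y^*=\mathrm{sign}\,t(x)$ for the clean label. We use exact real arithmetic. By Taylor's theorem, a smooth $f$ satisfies
$$|f(x+p)-f(x)-\nabla f(x)\cdot p|\le\tfrac12\|p\|^2,\qquad\|\nabla f(x+p)-\nabla f(x)\|\le\|p\|.\tag{2}$$
For $|\lambda|<1$, the *gradient step*
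$$T_{f,\lambda}(x)=x+\lambda\nabla f(x)$$
is a bijection with a measurable inverse, by the contraction principle.

For a smooth $s$, we define its *size* and its *relative margin* at $x$ by
$$G_s(x)=\sqrt{|s(x)|+\|\nabla s(x)\|^2},\qquad r_s(x)=\frac{|s(x)|}{G_s(x)^2}\in[0,1].$$
If $G_s(x)=0$, we put $r_s(x)=1$. The *band* of width $\rho$ is the set $\{r_s\le\rho\}$.

## 3 Adversarial label noise

Algorithm 1 is a projected Perceptron whose step size depends on the example. Its parameters are fixed in Section 3.2.

> **Algorithm 1: Perceptron localized at every scale**
>
> **Input:** an exponent $\alpha$, scales $b$ and $c$, a step size $\tau$, and a number of rounds $n$.
>
> 1. Choose any $w_1\in W$.
> 2. For $i=1,\dots,n$:
>    - (a) Draw an example $(x,y)$, and let $s=f_{w_i}$.
>    - (b) Set $\omega_s(x,y)=\max\{r_s(x),b\}^{\alpha-1}\,\mathbf 1[ys(x)\le0]+e^{-G_s(x)/c}$.
>    - (c) Let $w_{i+1}$ be the projection of $w_i+\tau\,\omega_s(x,y)\,y\,\phi(x)$ onto $W$.
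>
> **Output:** $w_I$, for $I$ uniform in $\{1,\dots,n\}$.

We prove the following statement and then deduce Theorem 1.1 by repetition.

**Theorem 3.1.** *Under the hypotheses of Theorem 1.1, Algorithm 1 runs for $n=\mathrm{poly}(R,1/(\epsilon\gamma\sigma))$ rounds and satisfies $\mathbf E\,\mathrm{err}(w_I)\le\epsilon/8$.*

### 3.1 Relevant properties of smoothed distributions

Fix $\Lambda\ge100$, and put $\zeta=e^{-\Lambda}$ and $\lambda_0=\sigma/(8\Lambda)$. Note that $\lambda_0\le1/100$. The next lemma is our only use of the Gaussian perturbation.

**Lemma 3.2.** *For every smooth $f$, every $|\lambda|\le\lambda_0$, and every measurable $h$ with values in $[0,1]$,*
$$\mathbf E\,h(T_{f,\lambda}(x))\le2\,\mathbf E\,h(x)+\zeta .$$

*Proof.* Condition on $x_0$, and write $x=x_0+\sigma g$ with $g\sim N(0,I_k)$. Let $V(g)=\nabla f(x_0+\sigma g)$. Then $\|V\|\le1$. The Jacobian $J$ of $V$ is symmetric, and $\|J\|_F\le1$.

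For $|\mu|\le1/2$, the map $g\mapsto g+\mu V(g)$ is a diffeomorphism. Changing variables gives, for every measurable $\tilde h\ge0$,
$$\mathbf E[\tilde h(g+\mu V)L_\mu]=\mathbf E\,\tilde h(g),\qquad L_\mu=\det(I+\mu J)\,e^{-\mu g\cdot V-\mu^2\|V\|^2/2}.\tag{3}$$
Let $Y=\mathrm{tr}J-g\cdot V$. Apply the inequality $\ln(1+\theta)\ge\theta-\theta^2$, valid for $|\theta|\le1/2$, to the eigenvalues of $\mu J$. This yields
$$L_\mu\ge\exp(\mu Y-\tfrac32\mu^2).$$

Suppose $\lambda\ge0$; the other case follows by replacing $f$ with $-f$. Taking $\tilde h=1$ and $\mu=-1/2$ in (3) gives $\mathbf Ee^{-Y/2}\le e^{3/8}$. Hence $\Pr[Y<-2\Lambda-2]\le\zeta$.

Now take $\mu=\lambda/\sigma\le1/(8\Lambda)$, so that $g\mapsto g+\mu V$ is the step $T_{f,\lambda}$. Whenever $Y\ge-2\Lambda-2$ we have $L_\mu\ge1/2$. Therefore
$$\mathbf E\,h(T_{f,\lambda}(x))\le2\,\mathbf E[h(T_{f,\lambda}(x))L_\mu]+\zeta=2\,\mathbf E\,h(x)+\zeta .$$
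Averaging over $x_0$ finishes the proof. ∎

Next we describe where gradient steps send a band.

**Lemma 3.3.** *Let $s$ be smooth, let $0<\rho\le1/100$, and let $B=\{r_s\le\rho\}$. Write $T_\lambda=T_{s,\lambda}$, and let $|\lambda|,|\lambda'|\le\lambda_0$.*

*(i) If $x\in B$ and $|\lambda|\ge10\rho$, then $s(T_\lambda x)$ has the sign of $\lambda$. Moreover, $|s(T_\lambda x)|\le2|\lambda|$ and $|\lambda|/2\le r_s(T_\lambda x)\le2|\lambda|$.*

*(ii) If $|\lambda-\lambda'|\ge3\rho$, then $T_\lambda B$ and $T_{\lambda'}B$ are disjoint.*

*(iii) $\Pr[B]\le6\rho/\lambda_0+\zeta$.*

*Proof.* For $x\in B$ and $v=\nabla s(x)$, the definition of $r_s$ gives
$$v\ne0\quad\text{and}\quad|s(x)|\le1.02\rho\|v\|^2.\tag{4}$$

(i) By (2) and (4), $s(T_\lambda x)=\lambda\|v\|^2(1+\theta)$ with $|\theta|\le0.11$. Also, $\|\nabla s(T_\lambda x)\|/\|v\|\in[0.99,1.01]$. Hence $G_s(T_\lambda x)^2/\|v\|^2\in[0.98,1.04]$. The three claims follow, using $\|v\|\le1$.

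(ii) Suppose $T_\lambda x=T_{\lambda'}x'$ with $x,x'\in B$. Let $v$ and $v'$ be the gradients of $s$ at these points. By symmetry, assume $\|v\|\ge\|v'\|$. We have $x'=x+p$, where
$$p=(\lambda-\lambda')v+\lambda'(v-v').$$
Put $\kappa=|\lambda-\lambda'|\le0.02$. Since $\|v-v'\|\le\|p\|$, we get $\|p\|\le\kappa\|v\|/0.99$. By (2),
$$|s(x')-s(x)|\ge\kappa\|v\|^2-0.01\|p\|\|v\|-\tfrac12\|p\|^2\ge0.97\kappa\|v\|^2 .$$
By (4), the left side is at most $2.04\rho\|v\|^2$. So $\kappa<3\rho$.

(iii) Consider the sets $T_{3\rho j}B$ for integers $0\le j\le\lambda_0/(3\rho)$. They are disjoint by (ii), and there are at least $\lambda_0/(3\rho)$ of them. By Lemma 3.2 applied to their indicators, each has probability at least $(\Pr[B]-\zeta)/2$. ∎

### 3.2 Parameters for the algorithm

Let $\Lambda=C_0\ln(2/(\epsilon\gamma\sigma))$ for an absolute constant $C_0$, with $\zeta$ and $\lambda_0$ as above. The algorithm uses
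$$\alpha=\frac1{\sqrt\Lambda},\qquad b=e^{-\Lambda/2},\qquad c=\frac{\gamma^2\sigma}{36\Lambda^2},\qquad n=\left\lceil\frac{4R^4}{b^4}\right\rceil,\qquad\tau=\frac b{2\sqrt n}.$$
The analysis also uses
$$M=\lceil2^{11/\alpha}\rceil,\qquad A=\frac{12M\Lambda}{\lambda_0},\qquad\beta=\frac{c^2b^\alpha}3 .$$
Then $\zeta=b^2$, $\ \beta\le c\le\lambda_0$, and $A\ge96M$. Since $b^\alpha=e^{-\sqrt\Lambda/2}$, we can take $C_0$ large enough that $\Lambda\ge100$ and
$$34\Lambda b\le\beta\epsilon/16.\tag{5}$$
Also, $A/\beta=2^{O(\sqrt\Lambda)}/(\gamma^4\sigma^3)$. So for $C$ large enough, (1) implies
$$3A\eta\le\beta\epsilon/16.\tag{6}$$

### 3.3 The progress in each iteration

Fix $w\in W$, write $s=f_w$, and drop the subscript $s$. The inner product of the expected update direction with $w^*-w$ is
$$\Phi(w)=\mathbf E\big[\omega(x,y)\,y\,(t(x)-s(x))\big].$$

**Theorem 3.4.** *For every $w\in W$,*
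$$\Phi(w)\ge\beta\,\mathrm{err}(w)-3A\eta-33\Lambda b .$$

The proof uses the following notation:
$$K=\max\{r,b\}^{\alpha-1},\qquad\psi=e^{-G/c},\qquad\Delta=t-s,\qquad a=\min\{|\Delta|,\Lambda\}.$$
Note that $K\le1/b$. The set $F=\{x:y^*s(x)\le0\}$ contains all mistakes of $s$. We call $Ka$ the *influence* of an example, and we let
$$S=\mathbf E[Ka\mathbf 1_F]$$
be the total influence of $F$. Condition (b) gives
$$\mathbf E(|t|-\Lambda)_+\le\mathbf Ee^{|t|-\Lambda}\le10\zeta.\tag{7}$$

The first lemma concerns examples in a thin band on which the two scores differ substantially. They are accompanied by about $M$ times as many mistakes in a band about $M$ times as wide.

**Lemma 3.5.** *Let $0<\rho\le\lambda_0/(6M)$, and define*
$$B_\rho=\{r\le\rho,\ |\Delta|\ge48M\rho\},\qquad F_\rho=F\cap\{M\rho<r\le16M\rho\}.$$
*Then $\mathbf E[a\mathbf 1_{B_\rho}]\le\frac4M\mathbf E[a\mathbf 1_{F_\rho}]+4\Lambda\zeta$.*

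*Proof.* Let $B^+=B_\rho\cap\{\Delta>0\}$. For $j=M,\dots,2M-1$, let $T_j=T_{s,-3\rho j}$. The step parameters have absolute value between $3M\rho\ge10\rho$ and $6M\rho\le\lambda_0$.

Take $x\in B^+$ and $x'=T_jx$. The function $\Delta$ is 2-Lipschitz in $u$, and $\|\nabla s\|\le1$. Hence
$$\Delta(x')\ge\Delta(x)-12M\rho\ge\tfrac34\Delta(x)\ge36M\rho .$$
In particular, $a(x')\ge a(x)/2$. By Lemma 3.3(i), $-12M\rho\le s(x')<0$. So $t(x')=s(x')+\Delta(x')>0$, and $x'\in F$. The same lemma gives $1.5M\rho\le r(x')\le12M\rho$. Thus $T_jB^+\subseteq F_\rho\cap\{\Delta>0\}$.

Applying Lemma 3.2 to $h=(a/\Lambda)\mathbf 1_{T_jB^+}$ gives
$$\mathbf E[a\mathbf 1_{B^+}]\le4\,\mathbf E[a\mathbf 1_{T_jB^+}]+2\Lambda\zeta .$$
The $M$ sets $T_jB^+$ are disjoint by Lemma 3.3(ii). Averaging over $j$ gives
$$\mathbf E[a\mathbf 1_{B^+}]\le\tfrac4M\mathbf E[a\mathbf 1_{F_\rho\cap\{\Delta>0\}}]+2\Lambda\zeta .$$
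Steps in the opposite direction give the same bound for the part where $\Delta<0$. Adding the two bounds proves the lemma. ∎

Summing over all scales bounds the influence of the noisy examples.

**Lemma 3.6.** $\ \mathbf E[Ka\mathbf 1_{y\ne y^*}]\le S/4+A\eta+16\Lambda b$.

*Proof.* Let $H=\{Ka>A\}$. Noisy examples outside $H$ contribute at most $A\eta$. We bound the influence of all of $H$.

Put $\bar r=\max\{r,b\}\le1$. On $H$ we have $\bar r\le\bar r^{1-\alpha}<a/A$. For $i\ge0$, let $\rho_i=2^ib$ and
$$H_i=H\cap\{\rho_i/2<\bar r\le\rho_i\}.$$
These sets partition $H$. On $H_i$ we have $a>A\rho_i/2\ge48M\rho_i$, so $H_i\subseteq B_{\rho_i}$. If $H_i$ is nonempty, then $\rho_i<2\Lambda/A=\lambda_0/(6M)$, so Lemma 3.5 applies.

On $H_i$ we have $K\le2\rho_i^{\alpha-1}$. On $F_{\rho_i}$ we have $K\ge(M\rho_i)^{\alpha-1}/16$. Therefore, for nonempty $H_i$,
$$\mathbf E[Ka\mathbf 1_{H_i}]\le2\rho_i^{\alpha-1}\Big(\frac4M\mathbf E[a\mathbf 1_{F_{\rho_i}}]+4\Lambda\zeta\Big)\le\frac{128}{M^\alpha}\mathbf E[Ka\mathbf 1_{F_{\rho_i}}]+\frac{8\Lambda\zeta}{\rho_i}.$$
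Each point lies in at most four of the sets $F_{\rho_i}$. Summing over $i$ and using $M^\alpha\ge2^{11}$, we get
$$\mathbf E[Ka\mathbf 1_H]\le\frac{512}{M^\alpha}S+\frac{16\Lambda\zeta}b\le\frac S4+16\Lambda b.\qquad∎$$

We now treat the two terms of $\omega$ separately.

**Lemma 3.7.** $\ \mathbf E[K\mathbf 1_{ys\le0}\,y\Delta]\ge S/2-2A\eta-32\Lambda b-10b$.

*Proof.* Suppose $ys\le0$. If $y=y^*$, then $y\Delta=|\Delta|\ge a$. If $y\ne y^*$, then
$$y\Delta=|s|-|t|\ge-\min\{|\Delta|,|t|\}\ge-a-(|t|-\Lambda)_+ .$$
When $y=y^*$, the event $ys\le0$ is the event $x\in F$. So by (7) and $K\le1/b$, the expectation is at least
$$\mathbf E[Ka\mathbf 1_F\mathbf 1_{y=y^*}]-\mathbf E[Ka\mathbf 1_{y\ne y^*}]-10b\ \ge\ S-2\,\mathbf E[Ka\mathbf 1_{y\ne y^*}]-10b .$$
Now apply Lemma 3.6. ∎

**Lemma 3.8.** $\ \mathbf E[\psi\,y\Delta]\ge c^2\,\mathbf E\psi-3\Lambda\eta-22\zeta$.

*Proof.* Pointwise, $y\Delta\ge|t|-|s|-2|t|\mathbf 1_{y\ne y^*}$. We bound the three terms in turn.

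By (2),
$$G(x+p)^2\le G(x)^2+3G(x)\|p\|+\tfrac32\|p\|^2\le\big(G(x)+\tfrac32\|p\|\big)^2 .$$
Let $v=\nabla t(x)$ and $x_\pm=T_{t,\pm c}(x)$. The last display shows that $\psi(x_\pm)\ge e^{-3/2}\psi(x)$. By (2) again, $t(x_\pm)$ is within $c^2\|v\|^2/2$ of $t(x)\pm c\|v\|^2$. Hence
$$|t(x_+)|+|t(x_-)|\ge2\max\{|t(x)|,c\|v\|^2\}-c^2\|v\|^2\ge\max\{|t(x)|,c\|v\|^2\}.$$
By condition (a), this is at least $\gamma^2c$ outside a set of probability at most $\eta$. Outside that set, the function $h=\psi\min\{|t|,1\}$ therefore satisfies
$$h(x_+)+h(x_-)\ge e^{-3/2}\gamma^2c\,\psi(x).$$
By Lemma 3.2, the left side has expectation at most $4\,\mathbf Eh+2\zeta$. Since $4e^{3/2}\le18$, we obtain
$$\mathbf E[\psi|t|]\ge\mathbf Eh\ge\frac{\gamma^2c}{18}\mathbf E\psi-\eta-\zeta .$$

For the second term, use $|s|\le G^2$. If $G\le c\Lambda$, then $\psi G^2\le c^2\Lambda^2\psi$. Otherwise $\psi G^2\le c^2\Lambda^2e^{-\Lambda}\le\zeta$, because $G^2e^{-G/c}$ decreases for $G\ge2c$. Thus
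$$\mathbf E[\psi|s|]\le c^2\Lambda^2\,\mathbf E\psi+\zeta\le\frac{\gamma^2c}{36}\mathbf E\psi+\zeta .$$

For the third term, (7) gives $\mathbf E[\psi|t|\mathbf 1_{y\ne y^*}]\le\Lambda\eta+10\zeta$. Combining the three bounds and using $\gamma^2/36\ge c$ proves the lemma. ∎

*Proof of Theorem 3.4.* On $F$ we have $|\Delta|\ge|s|=rG^2$. So on $F\cap\{G>c,\ r>b\}$ we have $a\ge rc^2$, and hence $Ka\ge c^2r^\alpha\ge c^2b^\alpha$. Also, $\Pr[G\le c]\le e\,\mathbf E\psi$. With Lemma 3.3(iii), this gives
$$\mathrm{err}(w)\le\Pr[F]\le\frac S{c^2b^\alpha}+e\,\mathbf E\psi+\frac{6b}{\lambda_0}+\zeta .$$
Multiplying by $\beta$, we get
$$\beta\,\mathrm{err}(w)\le S/3+c^2\,\mathbf E\psi+7b .$$
On the other hand, Lemmas 3.7 and 3.8 add up to
$$\Phi(w)\ge S/2+c^2\,\mathbf E\psi-3A\eta-32\Lambda b-32b .$$
The theorem follows, since $39\le\Lambda$. ∎

### 3.4 Putting it together

*Proof of Theorem 3.1.* We use the standard analysis of online gradient descent [Zin03]. Projection onto $W$ does not increase the distance to $w^*$, and $\omega\le2/b$. Each round uses a fresh example, so
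$$\mathbf E\|w_{i+1}-w^*\|^2\le\mathbf E\|w_i-w^*\|^2-2\tau\,\mathbf E\Phi(w_i)+4\tau^2R^2/b^2 .$$
Summing over $i$ gives
$$\frac1n\sum_{i=1}^n\mathbf E\Phi(w_i)\le\frac{R^2}{2\tau n}+\frac{2\tau R^2}{b^2}=\frac{2R^2}{b\sqrt n}\le b .$$
By Theorem 3.4, (5) and (6),
$$\mathbf E\,\mathrm{err}(w_I)\le\frac{3A\eta+34\Lambda b}\beta\le\frac\epsilon8.\qquad∎$$

*Proof of Theorem 1.1.* Run Algorithm 1 independently $\lceil\log_2(2/\delta)\rceil$ times. By Markov's inequality, with probability at least $1-\delta/2$ some output has error at most $\epsilon/4$.

Return the output that disagrees least with the labels of $O(\epsilon^{-2}\log(1/\delta))$ fresh examples. By Hoeffding's inequality, with probability at least $1-\delta/2$ all the disagreement rates are estimated to within $\epsilon/8$. Each true disagreement rate is within $\eta$ of the corresponding error. So the returned hypothesis has error at most $\epsilon/4+\epsilon/4+2\eta\le\epsilon$. ∎

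**Remark.** The theorem holds for every distribution that satisfies Lemma 3.2. For example, suppose that the logarithm of the conditional density of $u$ given $z$ is $(1/\sigma)$-Lipschitz, and that the Hessians of the scores have trace norm at most 1. Then a gradient step has Jacobian determinant at least $1-\lambda_0$, and it lowers the density by a factor of at most $e^{\lambda_0/\sigma}$. So the lemma holds for the scores in the class, which is all that we used.

## 4 Active learning of linear separators

We prove Theorem 1.2 by running the algorithm of Theorem 1.1 inside a sequence of shrinking bands, following the outline of [BBZ07, ABL17]. Our bands differ in two ways. Their width depends on $z$. They also have a Gaussian profile, so that the distribution inside a band is again smoothed. Each call needs only accuracy $1/\mathrm{poly}(d)$, which explains both the label bound and the noise bound.

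### 4.1 Parameters for the algorithm

Let $[\theta]$ denote the number $\theta$ clipped to $[-1,1]$. We measure progress in the norm
$$N(v)=\mathbf E|v\cdot z|+\frac{\epsilon\|v\|}{16R}.$$
The density of $u$ is less than 1, so $\mathrm{err}(w)\le N(w-w^*)$. Put $L=6d^3$, and let $c_0=10^{-4}$, which is a lower bound on the standard normal density on $[-4,4]$.

The first step uses unlabeled data to find a well-conditioned basis, as in $\ell_1$ regression [Cla05].

**Lemma 4.1.** *In polynomial time, using unlabeled examples only, we can compute a convex set $W_0$ and an invertible matrix $P$ such that the following hold with probability at least $1-\delta/2$.*

*(i) The set $W_0$ contains $0$ and $w^*$. Every $w\in W_0$ has $\|w\|\le R$ and $\mathbf E|w\cdot z-[w\cdot z]|\le\epsilon/8$.*

*(ii) For all $v$, $\|Pv\|\le N(v)$. The function $q(z)=\|P^{-\top}z\|$ satisfies $\mathbf E\,q(z)\le L$.*

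*Proof.* Draw $z_1,\dots,z_{n_0}$, and let
$$W_0=\{w:\|w\|\le R,\ |w\cdot z_i|\le1\text{ for all }i\}.$$
We use the Rademacher bound for Lipschitz losses [BM02]. If $\ell$ is 1-Lipschitz and $\ell(0)=0$, then with probability $1-\delta/4$ the empirical and true means of $\ell(w\cdot z)$ differ by $O(R^2\sqrt{\log(1/\delta)/n_0})$, simultaneously for all $\|w\|\le R$. Choose $n_0$ to make this at most $\epsilon/32$. Taking $\ell(\theta)=(|\theta|-1)_+$ gives (i).

Taking $\ell(\theta)=|\theta|$ shows that the empirical version $\hat N$ of $N$ satisfies $N/2\le\hat N\le3N/2$. The unit ball of $\hat N$ is symmetric, has a separation oracle, and lies between the Euclidean balls of radii $1/(R+1)$ and $16R/\epsilon$. Such a body can be approximated by an ellipsoid to within a factor $(d+1)\sqrt d\le2d^2$ in polynomial time [GLS88, Section 4.6]. After rescaling, this gives $P$ with
$$\|Pv\|\le N(v)\le6d^2\|Pv\| .$$
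Finally, $\mathbf E\,q\le\sum_i\mathbf E|(P^{-1}e_i)\cdot z|\le\sum_iN(P^{-1}e_i)\le L$. ∎

> **Algorithm 2: Active learning with one Gaussian feature**
>
> 1. Compute $W_0$, $P$ and $q$. Set $w=0$ and $\rho=2$.
> 2. While $\rho\ge\epsilon$:
>    - (a) Put $m(z)=[w\cdot z]$, $\ h(z)=\frac14\min\{\rho(q(z)+L),2\}$, and $h_0=\frac14\min\{\rho L,2\}$.
>    - (b) Call $z$ *kept* if $\rho q(z)\le16L$. Accept an unlabeled example only if $z$ is kept, and then with probability $\exp\big(\frac{u^2}2-\frac{(u-m)^2}{2h^2}-1\big)$. Represent it as $(g,z)$, where $g=(u-m)/h$.
>    - (c) Request the labels of accepted examples, and run the algorithm of Theorem 1.1 on them with accuracy $\epsilon'=c_0\rho/(32h_0)$. Use the scores $(w'\cdot z-u)/(4h)$, where $w'=w+\rho P^{-1}v$. The parameter $v$ ranges over $\{v:\|v\|\le1,\ w'\in W_0\}$.
>    - (d) Replace $w$ by the returned $w'$, and halve $\rho$.
>
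> **Output:** $w$.

The expression in step (b) is a probability. Since $h\le1/2$ and $|m|\le1$, its exponent is at most $\frac{m^2}{2(1-h^2)}-1<0$.

### 4.2 The error within a band in each iteration

**Lemma 4.2.** *Assume the hypotheses of Theorem 1.2 and the conclusions of Lemma 4.1. Suppose that an iteration starts with $N(w-w^*)\le\rho$. Then the call in step (c) meets the hypotheses of Theorem 1.1, with $\sigma=1$, $\gamma=1/4$, and $8L$ in place of $R$. If the call succeeds, then $N(w'-w^*)\le\rho/2$.*

*Proof.* *The distribution in the band.* By Markov's inequality, $z$ fails to be kept with probability at most $\rho/16\le1/8$. Given a kept $z$, the example is accepted with probability $h(z)/e$, and the accepted $u$ has law $N(m,h^2)$. So among accepted examples, $g$ is standard normal and independent of $z$. The law of $z$ is reweighted by $h\mathbf 1_{\rm kept}/\bar h$, where $\bar h=\mathbf E[h\mathbf 1_{\rm kept}]$. Since $h\ge h_0$ and $\mathbf E\,q\le L$, we have
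$$h_0/2\le\bar h\le2h_0 .$$
Also, $\rho/4\le h_0\le\rho L/4$, so $c_0/(8L)\le\epsilon'\le c_0/8$.

*The class and the target.* Each score is affine in $g$ with slope $-1/4$. So the class is smooth, and condition (a) holds. Each score is also affine in $v$, with feature vector $\rho P^{-\top}z/(4h)$. For kept $z$, this vector has norm $\rho q/(4h)\le8L$. The target belongs to the class, since $\|P(w^*-w)\|\le\rho$.

Every $w'$ in the class satisfies
$$|[w'\cdot z]-m|\le\min\{\rho q,2\}\le4h.\tag{8}$$
Since $w^*\cdot z=[w^*\cdot z]$, the target score has absolute value at most $1+|g|/4$. So condition (b) holds.

*The noise.* The noise rate among accepted examples is at most
$$\frac{e\eta}{\bar h}\le\frac{2e\eta}{h_0}=\frac{64e}{c_0}\cdot\frac\eta\rho\cdot\epsilon' .$$
We have $\rho\ge\epsilon$ and $\log(1/\epsilon')=O(\log(2d))$. So (1) holds for the call, provided that the constant in Theorem 1.2 is large enough.

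*The progress.* Fix a kept $z$. The classifiers given by $w'$ and $w^*$ disagree whenever $g$ lies strictly between $(w^*\cdot z-m)/h$ and $([w'\cdot z]-m)/h$. By (8), both endpoints lie in $[-4,4]$. So this event has probability at least $c_0|[w'\cdot z]-w^*\cdot z|/h$. If the call succeeds, it follows that
$$\mathbf E\big[\,|[w'\cdot z]-w^*\cdot z|\,\mathbf 1_{\rm kept}\big]\le\bar h\epsilon'/c_0\le\rho/16 .$$
The values of $z$ that are not kept add at most $2\cdot\rho/16$. Removing the clipping adds at most $\epsilon/8$, by Lemma 4.1(i). The second term of $N$ adds at most $\epsilon/8$. The total is less than $\rho/2$. ∎

*Proof of Theorem 1.2.* Initially $N(w-w^*)=N(w^*)\le2$. There are $O(\log(1/\epsilon))$ iterations, and we divide a failure probability of $\delta/2$ equally among them. By Lemma 4.2 and induction, the output satisfies $\mathrm{err}(w)\le N(w-w^*)<\epsilon$.

Each call uses $\mathrm{poly}(d,\log(1/\epsilon),\log(1/\delta))$ labels, because $8L$ and $1/\epsilon'$ are polynomial in $d$. An unlabeled example is accepted with probability $\bar h/e=\Omega(\epsilon)$. Each projection is a convex quadratically constrained program of polynomial size. So the running time is polynomial. ∎

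## 5 Discussion

Nearly optimal tolerance of label noise follows from a local property of the distribution: a short step along the gradient of a score does not change probabilities by much. Given this property and a regular target, the global shape of the distribution and the richness of the class affect only the running time.

Three limitations remain.

First, we treat label noise only. A malicious adversary can add points near the boundary that have no clean neighbors, and then Lemma 3.5 fails. We do not know whether outlier removal can repair this with a subpolynomial loss.

Second, we do not reach $\eta=\Omega(\epsilon)$. By Theorem 1.3, a reweighting scheme that does so must use more than the label and the current score. Algorithm 2 uses the norm of the example, but its loss grows with $d$. Whether a dimension-free constant is possible in polynomial time is open.

Third, our bounds lose powers of $\gamma$ and $\sigma$, and we have not optimized these or the running time. Distributions with sharp edges, such as the uniform distribution on a convex body, are not smoothed. Our theorem therefore complements the log-concave results and does not contain them.

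## Appendix A: Proof of Theorem 1.3

The construction uses many scales. At each scale, the clean signal is cancelled by a little noise on the larger scales.

Fix an integer $J\ge2$. Let $a_j=2^{-Jj}$ for $0\le j\le J$, and let $a_{J+1}=0$. Let $m_0=m$ and $m_j=2^{j-1}m$ for $1\le j\le J$, so that $m_j=\sum_{i<j}m_i$. Let $z$ take each of the values $\pm a_j$ with probability $m_j/(2a_j)$, for $0\le j\le J$. We choose $m$ so that these probabilities sum to 1. The term $j=J$ is at least half of the sum, so
$$2^{-J^2-J}\le m\le2^{1-J^2-J}.$$

The target is $\mathrm{sign}(z-u)$. When $a_{j+1}<|u|<a_j$, the adversary acts as follows.

- If $j=0$, it replaces the label by a fair coin whenever $|z|=a_0$.
- If $j\ge1$, it flips the label whenever $|z|=a_i$ for some $i<j$.

*The noise rate.* Examples with $|z|=a_0$ have probability $m$. For $i\ge1$, an example with $|z|=a_i$ is corrupted only if $|u|<a_{i+1}$, which has probability at most $a_{i+1}$. So the noise rate is at most
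$$m+2^{-J}\sum_{i=1}^{J-1}m_i\le2m=:\eta .$$

*The error.* The normal density is at least $0.24$ on $[-1,1]$. Hence
$$\mathrm{err}(0)\ge0.24\,\mathbf E|z|=0.24\cdot2^Jm\ge2^J\eta/9 .$$
Since $\log_2(1/\eta)<(J+1)^2$, this proves the first claim.

*The updates.* Suppose $a_{j+1}<|u|<a_j$. With clean labels, scale $i$ contributes $m_i$ to $\mathbf E[yz\mid u]$ if $i\le j$, and it contributes 0 otherwise. After corruption, the total is 0 if $j=0$. If $j\ge1$, it is $m_j-\sum_{i<j}m_i=0$. For $|u|>1$, the label does not depend on $z$, and the total is again 0.

Since also $\mathbf E[z\mid u]=0$, we conclude that $\mathbf E[z\mid u,y]=0$ almost surely. The weight $\omega(y,s(x))$ is a function of $(u,y)$, so the expected update vanishes. Jensen's inequality, applied conditionally on $(u,y)$, gives
$$\mathbf E[\omega\,\ell(y(wz-u))]\ge\mathbf E[\omega\,\ell(-yu)]$$
for every $w$. This proves the second claim. ∎
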